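\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\ca}[1]{\langle\![#1]\!\rangle}
\newcommand{\hK}{\widehat{K}}
\newcommand{\sff}[1]{\mathsf{#1}}
\newcommand{\all}{\mathsf{all}\,}
\newcommand{\some}{\mathsf{some}\,}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\foul}{\mathsf{foul}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\EL}{\mathcal{L}_{EL}}

\title{Iterated Coalition Announcements:\\ Transfinite Conversations and $\Pi^1_2$-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalition Announcement Logic describes what a coalition can achieve by one truthful public announcement, whatever the other agents announce at the same time. It was recently shown that two such rounds can achieve more than one. We determine how many rounds may be needed. For every coalition other than the empty and the grand one, there is a single epistemic goal for which the number of rounds, measured by an ordinal, takes every non-zero countable value as the model varies. No other values are possible. On models with $n$ states the worst case is $\Theta(n)$, and for another fixed goal it is PSPACE-complete to decide whether any number of rounds suffices. Our main result is that, with at least two agents and infinitely many propositional variables, an operator for unboundedly many rounds makes validity $\Pi^1_2$-complete. Hence the resulting logic has no sound and complete arithmetically specified proof system, even with infinitary rules.
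\end{abstract}

\section{Introduction}

Suppose that Ann and Bob give evidence at a public hearing. Ann wants the hearing to end with a certain distribution of knowledge, and Bob wants to prevent this. Two of the scenarios under discussion differ only in whether Bob considers some rumour possible. While the rumour is alive, he can exclude either scenario by saying what he knows about it. Once Ann has publicly refuted the rumour, the two scenarios agree on all facts and on everybody's knowledge, and no sentence tells them apart. Her announcement therefore sets him a deadline. If he wants to use the distinction, he has to speak no later than she does, and she can react in the next round. Her announcement may also set a deadline for her, by erasing a distinction that she needs herself. How long may the hearing have to last before Ann can be sure of its outcome?

The effect of a given announcement is described by Public Announcement Logic \cite{plaza}. Group Announcement Logic ($\mathbf{GAL}$) \cite{gal} adds formulas $\langle G\rangle\varphi$, which say that the agents in $G$ can bring about $\varphi$ by announcing things they know. In Coalition Announcement Logic ($\mathbf{CAL}$) \cite{cal}, the formula $\ca{G}\varphi$ says that they can do so against every simultaneous announcement of the others. For groups, one round does the work of any conversation, since $\langle G\rangle\langle G\rangle\varphi\to\langle G\rangle\varphi$ is valid \cite{gal}. Galimullin and Alechina \cite{cogal} combined the two logics into $\mathbf{CoGAL}$ and stated the same law for coalitions (their Corollary 2.12). In a corrected version \cite{corgal} they withdrew it, conjectured that it fails, and gave a complete infinitary axiomatisation of an extension of $\mathbf{CoGAL}$. Dolgorukov \cite{dolg} has recently confirmed the conjecture with a five-state model in which two rounds succeed and one does not.

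In this paper, we show that the law fails as badly as it can. Let $\ca{G}^+\varphi$ say that $G$ can conduct a finite conversation that ends with $\varphi$ true. The number of rounds may depend on what the opponents say, so we measure it by an ordinal, as is usual for open games (see e.g.\ \cite{chess}). If $\emptyset\neq G\neq A$, where $A$ is the set of all agents, then one fixed epistemic goal realises every non-zero countable ordinal (Proposition \ref{prop:lengths}). For another fixed goal, deciding $\ca{G}^+\varphi$ on finite models is PSPACE-complete (Proposition \ref{prop:pspace}). The known PSPACE-hardness of model checking $\mathbf{CAL}$ \cite{mc} has the formula as part of the input. Our main result is that, for two or more agents and infinitely many variables, validity in $\mathbf{CAL}$ or $\mathbf{CoGAL}$ extended with $\ca{G}^+$ is $\Pi^1_2$-complete (Proposition \ref{prop:main}). For comparison, iterating a given announcement leads to $\Pi^1_1$-complete validity \cite{mm}, and iterating $\langle G\rangle$ adds nothing. It follows that infinitary rules such as those of \cite{cogal,corgal} cannot axiomatise what coalitions achieve in conversations.

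The observation that a coalition can force its opponents to speak early is due to Dolgorukov \cite{dolg}. What we add is a way of tying the deadlines of the two sides together, so that a whole game has to be played in order, although the goal is checked only at the end. The tests with which we enforce a grid adapt those of \cite{undec,gk}. Games whose moves are taken from a given repertoire of epistemic actions are studied in \cite{mps}. Here the agents may announce any epistemic formula that they know.

\section{Iterated Coalition Announcements}

\subsection{Syntax and Semantics}

We fix a finite set $A$ of at least two agents and a countably infinite set $P$ of variables.

\begin{definition}[Language]
The formulas of $\mathbf{CoGAL}^+$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid K_i\varphi \mid [\varphi]\varphi \mid [G]\varphi \mid \ca{G}\varphi \mid \ca{G}^+\varphi,
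\]
where $p\in P$, $i\in A$ and $G\subseteq A$. The duals of $K_i$, $[\psi]$ and $[G]$ are $\hK_i$, $\langle\psi\rangle$ and $\langle G\rangle$. Omitting $[G]$ gives $\mathbf{CAL}^+$. Omitting $\ca{G}^+$ from these two languages gives $\mathbf{CoGAL}$ and $\mathbf{CAL}$. The \emph{epistemic} language $\EL$ uses only the first four constructs, and $\EL^G$ consists of the formulas $\bigwedge_{i\in G}K_i\psi_i$ with all $\psi_i\in\EL$.
\end{definition}

\begin{definition}[Epistemic model]
A \emph{model} $M=(W,\sim,V)$ has a non-empty set of states $W$, an equivalence relation $\sim_i$ for each agent, and a valuation $V:P\to\mathcal{P}(W)$. We call the classes of $\sim_i$ the \emph{$i$-classes}. The model $M^\psi$ is the restriction of $M$ to the states where $\psi$ is true.
\end{definition}

A \emph{move} of $G$ at $(M,w)$ is a formula $\psi\in\EL^G$ true at $w$, and a \emph{reply} is a move $\chi$ of $A\setminus G$. Together they form a \emph{round}, and $(M^{\psi\wedge\chi},w)$ is an \emph{outcome} of $\psi$. In a round, each agent $i$ deletes a definable union of $i$-classes that does not contain $w$. An agent is \emph{silent} if she announces $K_i\top$.

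\begin{definition}[Semantics]
Variables, Boolean connectives and $K_i$ are interpreted as usual, and
\[
\begin{array}{lcl}
(M,w)\models[\psi]\varphi &\text{iff}& (M,w)\models\psi \text{ implies } (M^\psi,w)\models\varphi,\\
(M,w)\models[G]\varphi &\text{iff}& (M^\psi,w)\models\varphi \text{ for every move } \psi \text{ of } G,\\
(M,w)\models\ca{G}\varphi &\text{iff}& G \text{ has a move all of whose outcomes satisfy } \varphi,\\
(M,w)\models\ca{G}^+\varphi &\text{iff}& (M,w)\models\ca{G}^\alpha\varphi \text{ for some ordinal } \alpha\geq 1.
\end{array}
\]
Here $(M,w)\models\ca{G}^\alpha\varphi$ means that either $(M,w)\models\ca{G}\varphi$, or $G$ has a move each of whose outcomes satisfies $\ca{G}^\beta\varphi$ for some $\beta$ with $1\leq\beta<\alpha$. The least such $\alpha$, if there is one, is the \emph{length} of $\varphi$ for $G$ at $(M,w)$.
\end{definition}

For example, length $\omega$ means that the opponents can make the conversation as long as they like, but that their first reply commits them to a finite bound. Note that $[A]\varphi$ is equivalent to the $\mathbf{CAL}$ formula $\neg\ca{A}\neg\varphi$.

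Every formula $\varphi$ without announcement quantifiers has an equivalent $t(\varphi)\in\EL$ \cite{plaza}. We also use Lemma 2.9 of \cite{cogal}: for epistemic $\psi$ and $\chi_i$, announcing $\psi$ and then $\bigwedge_{i\in H}K_i\chi_i$ has the same effect as announcing
\begin{equation}\label{eq:comp}
\psi\wedge\bigwedge_{i\in H}K_i\,t([\psi]\chi_i).
\end{equation}
In particular, any finite sequence of rounds has the effect of a single move of $A$.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item For finite $n\geq1$, $\ca{G}^n\varphi$ holds iff $\ca{G}\cdots\ca{G}\varphi$, with $n$ operators, does.
\item $\ca{G}^+\varphi$ holds iff $G$ has a strategy that, against all replies, reaches a pointed model satisfying $\ca{G}\varphi$ in finitely many rounds.
\item Every length is countable. In a model with $n$ states, every length is at most $n$.
\item If $\varphi$ has length $\alpha$ at $(M,w)$ and $1\leq\beta<\alpha$, then it has length $\beta$ at $w$ in some submodel of $M$.
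\end{enumerate}
\end{proposition}

\begin{proof}
(1) A witness for $\ca{G}\varphi$, followed by silence, witnesses $\ca{G}\ca{G}\varphi$, because the two replies combine into one by \eqref{eq:comp}. Since $\ca{G}^\alpha\varphi$ is monotone in $\alpha$, the claim follows by induction on $n$.

(2) If the length exists, $G$ can decrease it in every round until it is $1$. If it does not exist, then $\ca{G}\varphi$ is false and every move has an outcome at which the length still does not exist.

(3) If the length is $\alpha>1$, then all outcomes of some move have smaller lengths. There are countably many of them, and they are proper submodels. Both claims follow by induction.

(4) Choose a submodel containing $w$ in which the length is the least possible $\gamma\geq\beta$. If $\gamma>\beta$, then all outcomes of some move have lengths below $\gamma$, and hence below $\beta$. This gives $\gamma\leq\beta$, a contradiction.
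\end{proof}

\subsection{Games with Deadlines}\label{sec:boards}

In this section we describe a simple kind of game and show how to play it with announcements.

\begin{definition}[Board]
A \emph{board} is a non-empty countable set of \emph{nodes} with finitely many unary maps $f$ and unary predicates $r$, together with a family of keys. Each node $x$ carries two \emph{switches}, $(x,a)$ for Ann and $(x,b)$ for Bob. A \emph{key} is a non-empty set of switches. The keys must be finite in number or pairwise disjoint.

\emph{Node formulas} are built from the predicates and from $\on_a,\on_b$ by Boolean connectives and operators $\Diamond_f$. Here $\on_i$ holds at $x$ if $(x,i)$ is on, and $\Diamond_f\lambda$ holds at $x$ if $\lambda$ holds at $f(x)$. We require that each node $x$ has a \emph{name} $\nu_x$, that is, a node formula without $\on_a,\on_b$ that is true at $x$ only. A \emph{payoff} is a Boolean combination of formulas $\all\lambda$, which say that the node formula $\lambda$ holds at every node. We write $\some\lambda$ for $\neg\all\neg\lambda$.
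\end{definition}

A \emph{position} specifies which keys remain and which switches are on. A switch is \emph{live} if it belongs to a remaining key. In one round, Ann removes some keys and turns on some of her switches, and Bob turns on some of his. We call these their \emph{actions}. Only switches that were live at the start of the round can be turned on, and nothing is ever turned off. As in the semantics of $\ca{G}$, Bob's action may depend on Ann's.

Fix $G$ with $\emptyset\neq G\neq A$, and agents $a\in G$ and $b\notin G$. The idea is to represent a switch $\sigma$ by two \emph{holders} $\sigma^0,\sigma^1$, each with a \emph{token} that the owner of the switch can delete. The switch is on when exactly one token is left. Keys are attached to $\sigma^0$, and they are all that distinguishes the holders of a switch that is off.

\begin{definition}[Model of a board]
The states of the model are listed below. Two states are $i$-related iff they have the same entry in the column for $i$, except that a dash stands for a singleton class. Agents other than $a$ and $b$ have the universal relation. The actual state $w_0$ is the one labelled $\star$.
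\begin{center}
\begin{tabular}{llll}
one state for each & label & $a$-class & $b$-class\\ \hline
 & $\star$ & main & main\\
node $x$ & $e$ & main & $x$\\
node $x$ & $o$ & -- & $x$\\
node $x$, predicate $r$ & $r^+$ if $r$ holds at $x$, else $r^-$ & -- & $x$\\
node $x$, map $f$ & $f$ & $(x,f)$ & $x$\\
node $x$, map $f$ & $\bar f$ & $(x,f)$ & $f(x)$\\
switch $\sigma=(x,i)$ & $d_i$ & $\sigma$ & $x$\\
holder $c$ of $\sigma=(x,i)$ & $\bar d_i$ & $\sigma$ & $c$\\
node or holder $c$ & $u$ & $(c,u)$ & $c$\\
node or holder $c$ & $\bar u$ & $(c,u)$ & main\\
holder $c$ of a switch of Ann & $t_a$ (token) & -- & $c$\\
holder $c$ of a switch of Bob & $t_b$ (token) & $(c,u)$ & --\\
key $C$, switch $\sigma\in C$ & $\kappa$ & $C$ & $\sigma^0$
\end{tabular}
\end{center}
Each label has its own variable, true exactly at the states with that label, and all other variables are false. In formulas, a label abbreviates the statement that its variable is true and the other label variables are false. Labels are thus mutually exclusive in every model.
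\end{definition}

Agents with the universal relation cannot delete anything. So the moves of $G$ are in effect Ann's announcements, and the replies are Bob's. The states labelled $o$ are needed only in Appendix \ref{app:formula}. With the convention $\bar{\bar\ell}=\ell$, we put
\[
\Diamond_\ell\varphi:=\hK_b(\ell\wedge\hK_a(\bar\ell\wedge\varphi)),\qquad
\Box_\ell\varphi:=\neg\Diamond_\ell\neg\varphi,\qquad
H_i\varphi:=K_b(d_i\to\hK_a(\bar d_i\wedge\varphi)).
\]
At a node, $H_i\varphi$ says that $i$'s switch, unless it has been deleted, has a holder satisfying $\varphi$. The following abbreviations turn node formulas and payoffs into epistemic formulas.
\begin{align*}
\all\varphi&:=K_a(e\to\varphi) & r&:=\hK_b r^+\\
\sff{full}&:=K_b(u\to\hK_a t_b) & \sff{empty}&:=K_b(u\to K_a\neg t_b)\\
\on_b&:=H_b\,\sff{full}\wedge H_b\,\sff{empty} & \off_b&:=\Box_{d_b}\sff{full}\\
\on_a&:=H_aK_b\neg t_a & \sff{tok}&:=\Diamond_{d_a}\hK_b t_a\\
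\sff{broken}_i&:=H_iK_b\neg u & \sff{key}_i&:=\Diamond_{d_i}\hK_b\kappa
\end{align*}
The agents can delete much more than the rules of the board allow, so the goal has to punish them for it. For a payoff $\theta$, let
\begin{align*}
\foul_a:={}&\some\Big(K_b\neg u\vee K_b\neg o\vee\bigvee_rK_b\neg(r^+\vee r^-)\vee\bigvee_f\Box_f\bot\\
&\qquad\quad\vee\sff{broken}_a\vee\sff{broken}_b\vee\neg\sff{tok}\vee(\on_b\wedge\off_b)\Big),\\
\foul_b:={}&\hK_b(\bar u\wedge K_a\neg u),\\
\goal(\theta):={}&\foul_b\vee\big(\neg\foul_a\wedge(\some(\neg\on_b\wedge\neg\off_b)\vee\theta)\big).
\end{align*}
The formula $\goal(\theta)$ depends only on $\theta$ and on the signature of the board.

Call a formula \emph{stable} if, in every model, it remains true at a state when any $a$-classes not containing that state are deleted. Boolean formulas are stable, and stable formulas are closed under $\wedge$, $\vee$, $K_a$, $K_b$ and $\hK_a$. Hence $\on_a$, $\on_b$, $\off_b$ and $\foul_a$ are stable.

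A submodel is \emph{regular} if it arises by deleting some keys and at most one token of each switch. It represents a position in the evident way. An announcement in a regular submodel is a \emph{foul} if it deletes a class that is neither a key nor a token, or leaves some switch without tokens.

\begin{lemma}\label{lem:board}
In every regular submodel, at $w_0$, the following hold.
\begin{enumerate}
\item $\goal(\theta)$ is true iff $\theta$ is true in the position represented.
\item Every action involving finitely many keys and switches is performed by some announcement of the player concerned.
\item Every true announcement of Ann or Bob either performs an action or is a foul.
\item Suppose that one player commits a foul, while the other performs an action and is silent from then on. After this round and every later one, $\goal(\theta)$ is false if the foul was Ann's, and true if it was Bob's.
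\end{enumerate}
\end{lemma}

\begin{proof}
(1) In a regular submodel, node formulas have their intended meaning throughout the $b$-class of a node, and $\off_b$ is the negation of $\on_b$ there. Both $\foul_a$ and $\foul_b$ are false.

(2) Let $\sigma=(x,i)$ be live and off. The token of $\sigma^0$ is defined by $t_a\wedge\hK_b\kappa\wedge\Diamond_{\bar d_a}\nu_x$ if $i=a$, and by $t_b\wedge\hK_a(u\wedge\hK_b\kappa\wedge\Diamond_{\bar d_b}\nu_x)$ if $i=b$. As the keys are finite in number or disjoint, each of them is defined by a Boolean combination of formulas $\hK_a(\kappa\wedge\Diamond_{\bar d_i}\nu_x)$. Each of these sets is a class of the player concerned, who can therefore delete any finite union of them.

(3) We only have to check that a switch which is off and not live cannot be turned on. Exchanging its two holders, together with their tokens and their $\bar u$-states, is an automorphism of the submodel. So an announcement deletes both tokens or neither.

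(4) Let the foul be Ann's. If she deletes the $u$-class, the $o$-state, a predicate state or an $f$-class of a node, then one of the first four disjuncts in $\foul_a$ holds there. If she deletes the class of a switch or the $u$-class of a holder, then some $\sff{broken}_i$ holds. If she deletes a last token, then $\neg\sff{tok}$ holds. The $e$-state of the node survives, since it is in the main $a$-class and Bob deletes only tokens. So $\foul_a$ becomes true, and it stays true by stability. Also, $\foul_b$ stays false, because each $u$-state disappears only together with its $\bar u$-state.

Let the foul be Bob's. If he ever deletes a node or a holder, then its $\bar u$-state survives in the main $b$-class, and $\foul_b$ is true from then on. Until then $\foul_a$ is false, and the foul was the deletion of a last token, so $\some(\neg\on_b\wedge\neg\off_b)$ is true.
\end{proof}

\subsection{The Number of Rounds}

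In the games that we use most, Bob traces a path through a graph, and Ann has to acknowledge every marked node that he visits. Her deadline for acknowledging one marked node is also his deadline for moving on to the next.

\begin{definition}[Course]
A \emph{course} is a countable directed graph with a set of \emph{marked} nodes, a marked \emph{root}, and functions \emph{depth} and \emph{stage} from nodes to $\omega$ that are $0$ at the root. Along every arrow the depth grows by $1$. The stage grows by $1$ if the source of the arrow is marked, and is unchanged otherwise. The course is \emph{recurrent} if some path from the root contains infinitely many marked nodes.

A \emph{board for the course} has the same nodes, and its keys are the non-empty sets among
\[
C_j=\{(x,b): x\text{ has stage }j\}\cup\{(x,a): x\text{ has stage }j-1\}\qquad(j\in\omega).
\]
It must have a node formula $\mu$ without $\on_a,\on_b$ that defines the marked nodes. It must also have a node formula $\lambda$ saying that the node is the root or has a predecessor satisfying $\on_b$, and has at most one successor satisfying $\on_b$. Its payoff is
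\[
\theta:=\some(\on_b\wedge\neg\lambda)\vee\all(\mu\to(\on_a\leftrightarrow\on_b)).
\]
The \emph{model of the course} is the regular submodel in which all keys remain and only Bob's switch $\sigma$ at the root is on, the token of $\sigma^0$ being deleted.
\end{definition}

\emph{Bob's set} is the set of nodes at which his switch is on, and similarly for Ann. Because of the depth function, the first disjunct of $\theta$ is false iff Bob's set is a finite or infinite path from the root.

For marked $x$ and $x'$, we say that $x'$ \emph{follows} $x$ if a path of positive length leads from $x$ to $x'$ with no marked node in between. In a course that is not recurrent, every marked node reachable from the root has a rank $\rho(x)=\sup\{\rho(x')+1: x'\text{ follows }x\}$.

\begin{lemma}\label{lem:course}
The model of a course satisfies $\ca{G}^+\goal(\theta)$ at $w_0$ iff the course is not recurrent. In that case the length of $\goal(\theta)$ is at least the rank of the root.
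\end{lemma}

\begin{proof}
We use Lemma \ref{lem:board} throughout. Suppose that the course is not recurrent. Ann removes $C_0,C_1,\ldots$, one in each round. If Bob commits a foul, her silence witnesses $\ca{G}\goal(\theta)$. Otherwise, once $C_0,\ldots,C_j$ are gone, the part $Y_j$ of Bob's set with stages at most $j$ can no longer change. Ann will make sure that her own set is then the set of marked nodes of $Y_j$ with stages below $j$. There are three cases.

\emph{Case} $Y_j$ is not a path from the root. Then Bob's set will never be one, so silence witnesses $\ca{G}\goal(\theta)$.

\emph{Case} $Y_j$ is a path from the root with no marked node of stage $j$. If Bob's set is a path at a later time, then it equals $Y_j$, and the second disjunct of $\theta$ holds. Again silence is a witness.

\emph{Case} $Y_j$ is a path from the root with a marked node $x$ of stage $j$, necessarily its last node. In the next round Ann turns on $(x,a)$, which is live, and removes $C_{j+1}$.

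The last case cannot occur for every $j$, so $\ca{G}^+\goal(\theta)$ holds by Proposition \ref{prop:basic}(2).

For the other claims, call a position \emph{pending at $x$} if Bob's set is a path from the root that ends in the marked node $x$, and $(x,a)$ is off. The goal is false in such a position, and the initial position is pending at the root. Call a pointed model \emph{lost} if the goal is false there and stays false as long as Bob is silent.

Let a position be pending at $x$, and let $x'$ follow $x$. We claim that every move has an outcome that is lost, pending at $x$, or pending at $x'$. If the move is a foul, or if $(x',a)$ is on after it, then silence gives a lost outcome. Otherwise, if it leaves $(x,a)$ off, silence gives an outcome pending at $x$. In the remaining case Ann turns on $(x,a)$, so $C_{j+1}$ is present at the start of the round, where $j$ is the stage of $x$. The nodes after $x$ on a path witnessing that $x'$ follows $x$, including $x'$, have stage $j+1$. Bob turns on his switches at these nodes, and the outcome is pending at $x'$.

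If the course is recurrent, Bob uses the claim along a path with infinitely many marked nodes and keeps the goal false forever. So $\ca{G}^+\goal(\theta)$ fails.

Finally, let the course be non-recurrent. We show by induction on $\alpha$ that if a position pending at $x$ has length $\alpha$, then $\rho(x)\leq\alpha$. Let $x'$ follow $x$, and apply the claim to a move that witnesses the length. The goal is false in the outcome, so $\alpha>1$ and the outcome has a length $\beta<\alpha$. It is therefore not lost, and so $\rho(x)\leq\beta$ or $\rho(x')\leq\beta$. In both cases $\rho(x')+1\leq\alpha$, as required.
\end{proof}

\begin{proposition}\label{prop:lengths}
Let $\emptyset\neq G\neq A$. There is an epistemic formula $\varphi_0$ such that every countable ordinal $\alpha\geq1$ is the length of $\varphi_0$ for $G$ in some countable pointed model. For finite $\alpha=n$, the model can be taken to have $O(n)$ states.
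\end{proposition}

\begin{proof}
Let $T\subseteq\omega^{<\omega}$ be a non-empty tree. Code $(n_1,\ldots,n_k)$ by the string $0^{n_1}1\cdots0^{n_k}1$. The course of $T$ consists of all prefixes of codes of members of $T$, with arrows to one-letter extensions. The marked nodes are the codes. The depth of a string is its length, and its stage is its number of marked proper prefixes. This course is recurrent iff $T$ has an infinite branch, and otherwise its root has the rank of $T$.

For the board we use the parent map and the two child maps, each being the identity where it would be undefined. The predicates are `is the root', `is marked', `has a $0$-child' and `has a $1$-child'. A node is named by the pattern of marks on its way to the root. The signature and the formulas $\mu,\lambda$ do not depend on $T$, so neither does $\varphi_0:=\goal(\theta)$.

Well-founded trees have arbitrarily large countable ranks. The tree with a single branch $(0,\ldots,0)$ of length $n$ has rank $n$, and its model has $O(n)$ states. Now apply Lemma \ref{lem:course} and Proposition \ref{prop:basic}(4).
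\end{proof}

By Proposition \ref{prop:basic}(3), both statements are optimal, the second up to a constant factor.

\begin{corollary}
Let $\emptyset\neq G\neq A$. For no $n\geq1$ is $\ca{G}^{n+1}\varphi_0\to\ca{G}^n\varphi_0$ valid. Moreover, $\ca{G}^+\varphi_0$ is not equivalent to any set of $\mathbf{CoGAL}$ formulas, even on countable models.
\end{corollary}

\begin{proof}
The first claim is immediate. For the second, the models $M_T$ just constructed take their states from a fixed countable set and depend on $T$ in a Borel way. For every $\mathbf{CoGAL}$ formula $\psi$, state $w$, and Borel choice of submodels $N_T$ of $M_T$, the set of all $T$ with $(N_T,w)\models\psi$ is Borel. This follows by induction, first for epistemic formulas and then in general, since all quantifiers in the semantics range over countable sets. So a set of $\mathbf{CoGAL}$ formulas defines a Borel set of trees. But $\ca{G}^+\varphi_0$ defines the set of well-founded trees, which is not Borel \cite{kechris}.
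\end{proof}

With nested keys, the order of the deadlines can be imposed on Ann. This lets us simulate a quantifier prefix without changing the goal.

\begin{proposition}\label{prop:pspace}
Let $\emptyset\neq G\neq A$. There is an epistemic formula $\varphi_1$ for which it is PSPACE-complete to decide whether a given finite pointed model satisfies $\ca{G}^+\varphi_1$.
\end{proposition}

\begin{proof}
In a finite model, the sets that agent $i$ can announce are the unions of $i$-classes that are closed under bisimilarity, and these are recognisable in polynomial time. By Proposition \ref{prop:basic}(3), the problem is in alternating polynomial time, that is, in PSPACE.

For hardness we use the truth problem for formulas $\exists p_1\forall q_1\cdots\exists p_n\forall q_n\,\xi$ with $\xi$ in 3-CNF \cite{sm}. The board has nodes $1,\ldots,n$ and one node for each clause. The switches $(j,a)$ and $(j,b)$ stand for $p_j$ and $q_j$. Three maps send a clause to the nodes of its variables. Predicates identify the clause nodes and record the sign and the owner of each of the three literals. Names come from one more map and one more predicate, which give the predecessor and the first element in an enumeration of the nodes. A fixed payoff $\theta$ says that every clause is satisfied, and $\varphi_1:=\goal(\theta)$. The keys are $C_j=\{j,\ldots,n\}\times\{a,b\}$ for $1\leq j\leq n$, and all switches are initially off. The model is computable in polynomial time.

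If the formula is true, then in round $j$ Ann sets $p_j$ according to a winning strategy and removes $C_j$. She can do this because $q_1,\ldots,q_{j-1}$ can no longer change. After $n$ rounds, or after a foul by Bob, silence witnesses $\ca{G}\varphi_1$.

Suppose that the formula is false, and fix a winning strategy for the universal player. In any position, the nodes among $1,\ldots,n$ whose switches are not live form an initial segment. Bob leaves $q_j$ off until the round in which node $j$ joins that segment, and then sets it according to the strategy. In a position reached in this way $\ca{G}\varphi_1$ is false. Indeed, against any action Bob could set all his live switches according to the strategy, using the values of the $p_j$ after that action. Against a foul he is silent forever. By Proposition \ref{prop:basic}(2), $\ca{G}^+\varphi_1$ is false.
\end{proof}

\subsection{Validity}

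Lemma \ref{lem:course} expresses well-foundedness in models of our own making. To obtain a lower bound for validity, we have to make an \emph{arbitrary} model of some formula behave like the model of a course. We use courses generated by counter machines with an oracle. This is a relativised form of the recurrence problem used in \cite{ah}.

\begin{definition}[Counter system]
A \emph{counter system} of dimension $m\geq4$ is a finite set of vectors $v\in\{-1,0,1\}^m$, each with a \emph{guard} $\gamma_v$. A guard is a Boolean combination of the conditions $x_j=0$ and $x_1\in X$, and $\gamma_v$ implies $x_j\neq0$ whenever $v_j=-1$. We require that $v_4=1$, and that either $v_3=1$ and $\gamma_v$ implies $x_2=0$, or $v_3=0$ and $\gamma_v$ implies $x_2\neq0$.

For $X\subseteq\omega$, the course $\mathcal{C}_X$ has the nodes $\omega^m$, the root $0$, and an arrow from $x$ to $x+v$ whenever $\gamma_v$ holds at $x$. A node $x$ is marked iff $x_2=0$. Its stage is $x_3$ and its depth is $x_4$.
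\end{definition}

\begin{lemma}\label{lem:counter}
It is $\Sigma^1_2$-hard to decide, given a counter system, whether $\mathcal{C}_X$ is non-recurrent for some $X$.
\end{lemma}

\begin{proof}
Let $S\subseteq\omega$ be $\Sigma^1_2$. By Kleene's normal form \cite{rogers}, there are trees $T_{n,X}\subseteq\omega^{<\omega}$, uniformly recursive in $n$ and $X$, such that $n\in S$ iff $T_{n,X}$ has no infinite branch for some $X$. Given $n$, take a nondeterministic register machine with oracle $X$ that stores a finite sequence, initially empty. It guesses a number by means of a loop, appends it to the sequence, and checks whether the result is in $T_{n,X}$. If so, it returns to its first line, which it visits at no other time, and otherwise it halts. Some run visits the first line infinitely often iff $T_{n,X}$ has an infinite branch.

Use one coordinate for each register, with $x_1$ for oracle queries, and one $0/1$ coordinate for each line other than the first. Let $x_2$ be $0$ at the first line and $1$ elsewhere. Let $x_3$ count departures from the first line, and let $x_4$ count steps. Each transition of the machine is then a guarded vector. Transitions with the same vector are merged by taking the disjunction of their guards.
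\end{proof}

The board for $\mathcal{C}_X$ has maps $s_j$ and $p_j$, which add and subtract $1$ in coordinate $j$ (with $0-1=0$), and the constant map $z$ with value $0$. Its predicates are $Z_j$ for $x_j=0$, and $O$ for $x_1\in X$. Let $\mathbf{1}_j$ be the $j$th unit vector. The names are
\[
\nu_0:=\bigwedge_jZ_j,\qquad \nu_x:=\neg Z_j\wedge\Diamond_{p_j}\nu_{x-\mathbf{1}_j}\quad\text{for the least $j$ with $x_j>0$}.
\]
For $v\in\{-1,0,1\}^m$, let $\Diamond_v$ be a string with one $\Diamond_{s_j}$ for each $v_j=1$ and one $\Diamond_{p_j}$ for each $v_j=-1$. We read guards as node formulas, and put $\mu:=Z_2$ and
\begin{align*}
\sff{in}_{v,a}&:=\bigwedge_{v_j=1}\neg Z_j\wedge\Diamond_{-v}(\gamma_v\wedge\mu),\qquad\qquad
\sff{in}_{v,b}:=\bigwedge_{v_j=1}\neg Z_j\wedge\Diamond_{-v}(\gamma_v\wedge\neg\mu),\\
\lambda&:=\Big(\nu_0\vee\bigvee_{v,i}(\sff{in}_{v,i}\wedge\Diamond_{-v}\on_b)\Big)\wedge\bigwedge_{v\neq v'}\neg(\gamma_v\wedge\gamma_{v'}\wedge\Diamond_v\on_b\wedge\Diamond_{v'}\on_b).
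\end{align*}
So $\sff{in}_{v,a}$ says that a $v$-arrow enters the node from a marked node, and $\sff{in}_{v,b}$ says that one enters from an unmarked node. The resulting formula $\goal(\theta)$ does not depend on $X$. From now on we take $G=\{a\}$.

\begin{lemma}\label{lem:formula}
From a counter system one can compute a $\mathbf{CAL}$ formula $\Phi$ with the following properties.
\begin{enumerate}
\item For every $X$, the model of $\mathcal{C}_X$ satisfies $\Phi$ at $w_0$.
\item For every pointed model of $\Phi$ there is an $X$ such that, if $\mathcal{C}_X$ is recurrent, then $\ca{\{a\}}^+\goal(\theta)$ is false in that pointed model.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:formula}.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
With at least two agents and infinitely many variables, the sets of validities of $\mathbf{CAL}^+$ and of $\mathbf{CoGAL}^+$ are $\Pi^1_2$-complete. Hardness holds already for formulas with a single occurrence of an operator $\ca{G}^+$, applied to an epistemic formula.
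\end{proposition}

\begin{proof}
By Lemmas \ref{lem:course} and \ref{lem:formula}, the formula $\Phi\wedge\ca{\{a\}}^+\goal(\theta)$ is satisfiable iff $\mathcal{C}_X$ is non-recurrent for some $X$. So satisfiability is $\Sigma^1_2$-hard by Lemma \ref{lem:counter}. The matching upper bound is Proposition \ref{prop:upper} in Appendix \ref{app:upper}.
\end{proof}

By a \emph{proof system} we mean a set of pairs $(\Gamma,\varphi)$, where $\Gamma$ is a possibly infinite set of premises and $\varphi$ is a conclusion. Its theorems form the least set of formulas closed under these pairs. The systems of \cite{cogal,corgal} are arithmetically definable sets of such pairs.

\begin{corollary}
Under the same assumptions, no $\Sigma^1_2$-definable proof system, and in particular no arithmetically definable one, is sound and complete for $\mathbf{CAL}^+$ or for $\mathbf{CoGAL}^+$.
\end{corollary}

\begin{proof}
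A formula is a theorem iff it occurs in a countable well-ordered sequence of formulas, each of which follows from earlier ones by a pair of the system. This is a $\Sigma^1_2$ condition, and a $\Pi^1_2$-hard set is not $\Sigma^1_2$.
\end{proof}

\section{Conclusion}

A group of cooperating agents can compress any conversation into one announcement. We have shown that a coalition facing opponents may need a conversation of any countable ordinal length, and that the logic of such conversations is $\Pi^1_2$-complete. All our constructions rely on announcements that erase distinctions. It is natural to compare this with the semantics of \cite{memory}, in which agents can refer to the initial model, so that these distinctions are kept.

Several questions remain. Our models of infinite length have infinite equivalence classes, and we do not know which lengths occur for epistemic goals when all classes are finite. We have not tried to minimise the number of variables, whereas the example in \cite{dolg} needs only one. Finally, for applications to planning it would be useful to characterise the epistemic goals whose length has a finite bound that is independent of the model.

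\appendix

\section{Proof of Lemma \ref{lem:formula}}\label{app:formula}

A model of $\Phi$ may contain many copies of a node, nodes that correspond to no point of $\omega^m$, and further variables that Ann can talk about. We do not try to exclude these. We require only enough for Bob's strategy from Lemma \ref{lem:course} to work in spite of them.

\subsection*{The formula}

For a word $\pi=f_1\cdots f_k$ of maps, $\Diamond_\pi$ is $\Diamond_{f_1}\cdots\Diamond_{f_k}$, and similarly for $\Box_\pi$. The empty word is $\varepsilon$. The first two abbreviations below lead from a node to Bob's tokens and back.
\begin{align*}
\sff{down}\,\varphi&:=\Diamond_{d_b}\hK_b(u\wedge\hK_a(t_b\wedge\varphi)) &
\sff{up}\,\varphi&:=\hK_b(t_b\wedge\hK_a(u\wedge\Diamond_{\bar d_b}\varphi))\\
\sff{keyed}&:=\hK_b\hK_a(u\wedge\hK_b\kappa) &
\sff{safe}&:=K_b(u\to K_a(t_b\to\neg\sff{keyed}))
\end{align*}
The \emph{tests} are the following formulas with a placeholder $\sharp$, where $f$ ranges over the maps of the board and $j\neq k$ over the coordinates.
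\begin{itemize}
\item[(T1)] $\all(\Diamond_\pi\sharp\to\Box_{\pi'}\sharp)$, where $(\pi,\pi')$ is $(f,f)$, $(s_js_k,s_ks_j)$, $(s_jp_j,\varepsilon)$, $(s_kp_j,p_js_k)$ or $(zp_j,z)$;
\item[(T2)] $\some\Diamond_f\sharp\to\some\sharp$;
\item[(T3)] $\some\Diamond_z\sharp\to\all\Box_z\sharp$;
\item[(T4)] $\all(\nu_0\wedge\Diamond_z\sharp\to\sharp)$ and $\all(\hK_bZ_j^-\wedge\Diamond_{p_j}\Diamond_{s_j}\sharp\to\sharp)$;
\item[(T5)] $\all(\sff{down}\,\sff{up}\,\sharp\to\sharp)$.
\end{itemize}
The formula $\Phi$ is the conjunction of the following, with $[A]$ expressed in $\mathbf{CAL}$.
\begin{itemize}
\item[($\Phi$1)] The formulas $K_ao\vee K_a\neg o$, and $(e\vee d_b\vee\bigvee_f\bar f)\to\hK_bo$, and $o\to[A](\hK_b\ell\to K_a\hK_b\ell)$ for every label $\ell$, each prefixed by $(K_aK_b)^{12}$.
\item[($\Phi$2)] $[A]\tau(\hK_bo)$ for every test $\tau(\sharp)$.
\item[($\Phi$3)] $\star\wedge\some\top\wedge\neg\foul_a\wedge\neg\foul_b$, and the following formulas, each prefixed by $\all$:
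\begin{gather*}
\neg(\hK_br^+\wedge\hK_br^-)\ \text{ for every predicate }r,\qquad \Diamond_zZ_j,\qquad\neg\Diamond_{s_j}Z_j,\\
Z_j\leftrightarrow\Diamond_{s_k}Z_j\ \ (k\neq j),\qquad O\leftrightarrow\Diamond_{s_k}O\ \ (k\neq1),\\
\nu_0\to\on_b\wedge\neg\on_a,\qquad\neg\nu_0\to\off_b.
\end{gather*}
\item[($\Phi$4)] $\all\neg\sff{down}\,\neg K_bt_b$ and $\all H_b\,\sff{safe}$.
\item[($\Phi$5)] $[A]\all\big(\neg\sff{broken}_a\wedge\neg\sff{key}_a\wedge\neg\on_a\to[A]\neg(\on_a\wedge\sff{tok})\big)$.
\item[($\Phi$6)] $\all\big(\sff{in}_{v,i}\to H_b[A](\Diamond_{\bar d_b}\Diamond_{-v}\sff{key}_i\to\hK_b\kappa)\big)$ for every vector $v$ of the system and $i\in\{a,b\}$.
\end{itemize}
Informally, ($\Phi$5) says that Ann needs a key to turn on a switch, and ($\Phi$6) says that keys are shared along arrows.

\begin{lemma}
For every $X$, the model of $\mathcal{C}_X$ satisfies $\Phi$ at $w_0$.
\end{lemma}

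\begin{proof}
Formulas ($\Phi$1), ($\Phi$3) and ($\Phi$4) hold by construction. In particular, $o$-states have singleton $a$-classes, and the holder $\sigma^1$ of each of Bob's switches is safe. For the others, recall that a move of $A$ deletes a union of $a$-classes and $b$-classes.

For ($\Phi$2), the two occurrences of $\sharp$ in each of (T1), (T3), (T4) and (T5) are evaluated in the $b$-class of the same node, whenever the relevant paths and predicate states survive. For (T2), if any state in the $b$-class of a node survives, then so does its $e$-state.

For ($\Phi$5), suppose that the antecedent holds at a node after some move of $A$ at $w_0$. Then the $a$-class of Ann's switch has survived, and every surviving holder has its $u$-state, its $\bar u$-state and its token, and has no $\kappa$-state. The formula $\on_a\wedge\sff{tok}$ requires one holder with a token and one without. This can never come about if at most one holder is left. If both are left, an automorphism exchanges them, so no announcement brings it about.

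For ($\Phi$6), let $\sff{in}_{v,i}$ hold at $x$. Then $\sigma=(x,b)$ and $(x-v,i)$ belong to the same key, and to no other. Evaluate $[A](\cdots)$ at the $\bar d_b$-state of $\sigma^0$. A move that is true there does not delete the $b$-class $\sigma^0$. If $\Diamond_{\bar d_b}\Diamond_{-v}\sff{key}_i$ holds afterwards, it has not deleted the key either. So the $\kappa$-state in $\sigma^0$ survives.
\end{proof}

\subsection*{Arbitrary models}

For the rest of this appendix, let $(M,w_0)$ be any pointed model of $\Phi$. A formula is \emph{basic} if it is equivalent to a Boolean combination of formulas $\hK_b(\ell\wedge\hK_a\psi)$, where $\psi$ is epistemic and $\ell$ is a label other than $o$ and $t_b$. Basic formulas are constant on $b$-classes. They include all node formulas and the formulas $\sff{key}_i$, and they are closed under $\Diamond_f$.

\begin{lemma}\label{lem:tests}
$(M,w_0)\models\tau(\varphi)$ for every test $\tau$ and every basic $\varphi$.
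\end{lemma}

\begin{proof}
We measure distance from $w_0$ in $a$-steps and $b$-steps. The three formulas in ($\Phi$1) hold up to distance $12$. We first show that $o$-states $w\sim_aw'$ within distance $11$ agree on basic formulas. Let $w$ satisfy $\hK_b(\ell\wedge\hK_a\psi)$, and let Ann announce $K_a\hK_a(o\vee\psi)$. Both $w$ and $w'$ survive, and $\hK_b\ell$ holds at $w$ afterwards. By ($\Phi$1), some $\ell$-state in the $b$-class of $w'$ survives. Its $a$-class contains no $o$-state, so it satisfies $\hK_a\psi$ in $M$. The converse is symmetric.

Now let Ann announce $K_a(o\to\varphi)$ at $w_0$. Within distance $10$, this deletes exactly the $o$-states at which $\varphi$ is false. The formula $\tau(\hK_bo)$ has modal depth at most $10$, and all modalities of $\tau(\sharp)$ are restricted to labels other than $o$. The placeholder is evaluated only at states labelled $e$, $d_b$ or $\bar f$, which satisfy $\hK_bo$ in $M$. At such a state, $\hK_bo$ holds after the announcement iff $\varphi$ held before it. So ($\Phi$2) gives $\tau(\varphi)$.
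\end{proof}

Call the $e$-states in the $a$-class of $w_0$ \emph{visible}, and let $V_x$ be the set of visible states that satisfy $\nu_x$ in $M$. Call a submodel $N$ \emph{admissible} if it arises from $M$ by finitely many rounds at $w_0$ in which Ann's opponents delete only $t_b$-states. In such a submodel, a state not labelled $t_b$ survives iff some member of its $a$-class does. In particular, all visible states survive.

\begin{lemma}\label{lem:grid}
The sets $V_x$, for $x\in\omega^m$, are non-empty and pairwise disjoint. There is an $X\subseteq\omega$ such that the following hold in every admissible $N$ with $(N,w_0)\not\models\foul_a$.
\begin{enumerate}
\item Every basic formula has a constant truth value on each $V_x$.
\item The visible states that satisfy $\nu_x$ are exactly those in $V_x$.
\item A predicate holds on $V_x$ iff it holds at $x$ in the board for $\mathcal{C}_X$.
\item For basic $\varphi$ and $f\in\{s_j,p_j\}$, the formula $\Diamond_f\varphi$ holds on $V_x$ iff $\varphi$ holds on $V_{f(x)}$.
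\end{enumerate}
\end{lemma}

\begin{proof}
We begin with $N=M$. For basic $\varphi$, write $\vdash\varphi$ if $(M,w_0)\models\all\varphi$. We use the tests by way of Lemma \ref{lem:tests}. By (T2), $\vdash\varphi$ implies $\vdash\Box_f\varphi$, so implications and equivalences can be prefixed by $\Diamond_f$ on both sides. Since $\foul_a$ is false, $\vdash\Diamond_f\top$. By (T1), each $\Diamond_f$ therefore commutes with the Boolean connectives, and $\vdash\Diamond_\pi\varphi\leftrightarrow\Diamond_{\pi'}\varphi$ for each listed pair.

Write $x\Vdash\varphi$ if $\vdash\Diamond_z\Diamond_{s_1}^{x_1}\cdots\Diamond_{s_m}^{x_m}\varphi$. By (T3) and $\some\top$, exactly one of $x\Vdash\varphi$ and $x\Vdash\neg\varphi$ holds. The relation $\Vdash$ also respects conjunction, and $\vdash\varphi$ implies $x\Vdash\varphi$. The pairs in (T1) give
\[
x\Vdash\Diamond_f\varphi\quad\text{iff}\quad f(x)\Vdash\varphi\qquad\text{for }f\in\{s_j,p_j\}.
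\]
For $f=p_j$, we cancel $p_j$ against an $s_j$ if $x_j>0$, and otherwise move it next to $z$. By ($\Phi$3), $x\Vdash Z_j$ iff $x_j=0$, and whether $x\Vdash O$ depends only on $x_1$. This defines $X$. It follows that $x\Vdash\nu_y$ iff $x=y$.

Next, we show by induction on the sum of the coordinates that
\begin{equation}\label{eq:name}
x\Vdash\varphi\quad\text{implies}\quad\vdash\nu_x\to\varphi.
\end{equation}
For $x=0$ this follows from the first test in (T4). Otherwise, let $j$ be least with $x_j>0$. Then $x-\mathbf{1}_j\Vdash\Diamond_{s_j}\varphi$, so $\vdash\nu_{x-\mathbf{1}_j}\to\Diamond_{s_j}\varphi$, and hence $\vdash\nu_x\to\neg Z_j\wedge\Diamond_{p_j}\Diamond_{s_j}\varphi$. As $\foul_a$ is false, $\vdash\neg Z_j\to\hK_bZ_j^-$, and the second test in (T4) applies.

Since $x\Vdash\nu_x$, we do not have $\vdash\neg\nu_x$, and so $V_x\neq\emptyset$. By \eqref{eq:name}, a state of $V_x$ satisfies a basic $\varphi$ iff $x\Vdash\varphi$. This gives disjointness and all four claims for $M$.

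Now let $N$ be as in the statement. By \eqref{eq:comp}, $N=M^h$ for an epistemic $h$. For basic $\varphi$, obtain $\varphi^h$ by replacing each component $\hK_b(\ell\wedge\hK_a\psi)$ with $\hK_b(\ell\wedge\hK_a\,t(\langle h\rangle\psi))$. Then $\varphi^h$ is basic. Because $\ell\neq t_b$ and $N$ is admissible, every state $w$ of $N$ satisfies
\begin{equation}\label{eq:pull}
(N,w)\models\varphi\quad\text{iff}\quad(M,w)\models\varphi^h.
\end{equation}
This gives (1). The $b$-class of a visible state contains only one of the labels $r^+,r^-$, and it still contains that label in $N$. So $\vdash r^h\leftrightarrow r$, which gives (3). A visible state satisfies $\Diamond_f\top$ in $N$, and by (T1) all its $f$-successors in $M$ agree on $\varphi^h$. So $\vdash(\Diamond_f\varphi)^h\leftrightarrow\Diamond_f\varphi^h$, which gives (4). These two equivalences yield $\vdash\nu_x^h\leftrightarrow\nu_x$ by induction, and this is (2).
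\end{proof}

The next lemma completes the proof of Lemma \ref{lem:formula}.

\begin{lemma}
Let $X$ be as in Lemma \ref{lem:grid}. If $\mathcal{C}_X$ is recurrent, then $(M,w_0)\not\models\ca{\{a\}}^+\goal(\theta)$.
\end{lemma}

\begin{proof}
Fix a path from the root with infinitely many marked nodes. Agents other than Ann and Bob will be silent. For a finite set $Y$ of nodes, let $V_Y=\bigcup_{y\in Y}V_y$ and $\nu_Y=\bigvee_{y\in Y}\nu_y$. Call an admissible $N$ \emph{good} in either of two situations. The first is that $\foul_a$ holds at $w_0$. The second is that there is a non-empty finite initial segment $Y$ of the path such that $\on_b$ holds on $V_Y$, $\off_b$ holds at all other visible states, and
\begin{itemize}
\item[(i)] the last node $x$ of $Y$ is marked and $\on_a$ is false on $V_x$, or
\item[(ii)] $\on_a$ is true on $V_{x'}$ for some marked $x'\notin Y$.
\end{itemize}
By ($\Phi$3), $M$ is good, with $Y=\{0\}$.

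\emph{The goal is false in every good $N$.} Since $\foul_b$ is false in $M$, it is false in $N$ by admissibility. So we may assume that $\foul_a$ is false too. Then exactly one of $\on_b,\off_b$ holds at each visible state, and $\on_b$ holds precisely on $V_Y$. By Lemma \ref{lem:grid}, $\lambda$ holds on $V_Y$, because $Y$ is a path from the root. So the first disjunct of $\theta$ is false. The second is false by (i) or (ii), as the sets $V_x$ are non-empty.

\emph{Every move $\psi$ of Ann in a good $N$ has a good outcome.} By stability, silence gives a good outcome if $\foul_a$ holds in $N^\psi$, and also if (ii) holds in $N$. So suppose that $\foul_a$ is false in $N^\psi$, and hence in $N$, and that (i) holds in $N$. Let $x'$ be the next marked node of the path after $x$. In $N^\psi$, the formula $\on_a$ is constant on $V_x$ and on $V_{x'}$. Silence again works unless it is true on $V_x$ and false on $V_{x'}$, so we assume that this is the case. Let $Q$ be the set of nodes of the path after $x$, up to and including $x'$.

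We first show that Bob's switches along $Q$ have keys. The model $N$ results from a single move of $A$, so ($\Phi$5) applies to it. The states of $V_x$ satisfy $\neg\sff{broken}_a\wedge\neg\on_a$ in $N$, and $\on_a\wedge\sff{tok}$ in $N^\psi$. Hence they satisfy $\sff{key}_a$ in $N$. We claim that, in $N$,
\begin{equation}\label{eq:keys}
H_b\hK_b\kappa\wedge\sff{key}_b\quad\text{holds on }V_y\text{ for all }y\in Q.
\end{equation}
We proceed along the path. Let $y-v$ be the node before $y$, and let $i=a$ if $y-v=x$, and $i=b$ otherwise. Then $\sff{key}_i$ holds on $V_{y-v}$ in $N$. A state $w\in V_y$ thus satisfies $\sff{in}_{v,i}$ in $M$ and $\Diamond_{-v}\sff{key}_i$ in $N$. Take a $d_b$-state of $N$ in the $b$-class of $w$. By ($\Phi$6), its $a$-class in $M$ contains a $\bar d_b$-state that satisfies $[A](\Diamond_{\bar d_b}\Diamond_{-v}\sff{key}_i\to\hK_b\kappa)$. That state survives in $N$ and satisfies the antecedent there, so it satisfies $\hK_b\kappa$. This proves $H_b\hK_b\kappa$ at $w$. Since $\sff{broken}_b$ is false at $w$, there is at least one such $d_b$-state, and $\sff{key}_b$ follows.

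Bob now replies with
\[
\chi:=K_b\neg(K_bt_b\wedge\sff{keyed}\wedge\sff{up}\,\nu_Q).
\]
The conjunction is constant on $b$-classes, so $\chi$ deletes exactly the states that satisfy it. These are all $t_b$-states, and $w_0$ is not among them. We determine the effect of $\chi$ alone at a visible state $w$.

\emph{Case} $w\in V_Q$. Every token reached from $w$ by $\sff{down}$ in $N$ satisfies $K_bt_b$, by ($\Phi$4). It also satisfies $\sff{up}\,\nu_Q$, as we can retrace the path to the $b$-class of $w$. Such a token is therefore deleted iff it satisfies $\sff{keyed}$. Take any $d_b$-state of $N$ in the $b$-class of $w$. By \eqref{eq:keys}, its $a$-class contains a $\bar d_b$-state satisfying $\hK_b\kappa$. All tokens of that holder satisfy $\sff{keyed}$, so it satisfies $\sff{empty}$ in $N^\chi$. By ($\Phi$4), the same $a$-class contains a $\bar d_b$-state that satisfies $\sff{safe}$ in $M$, and so in $N$. This holder satisfies $\sff{full}$ in $N$, because $\off_b$ holds at $w$, and it loses no token. Hence $\on_b$ holds at $w$ in $N^\chi$.

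\emph{Case} $w\notin V_Q$. Let $N=M^h$. By Lemma \ref{lem:grid}(2) and \eqref{eq:pull}, the basic formula $\nu_Q^h$ is false at $w$ in $M$. By (T5), so is $\sff{down}\,\sff{up}\,\nu_Q^h$. Every path in $N$ is a path in $M$, so by \eqref{eq:pull} again $\sff{down}\,\sff{up}\,\nu_Q$ is false at $w$ in $N$. No token reached from $w$ is deleted, and $\on_b$ and $\off_b$ keep their values at $w$.

The outcome $N^{\psi\wedge\chi}$ is admissible, and it arises from $N^\chi$ by deleting $a$-classes. By stability, $\on_b$ holds there on $V_{Y\cup Q}$, and $\off_b$ holds at all other visible states. The outcome also arises from $N^\psi$ by deleting $t_b$-states, which does not affect $\on_a$. So (i) holds for $Y\cup Q$, and the outcome is good.

Bob can thus keep the goal false forever, and the lemma follows from Proposition \ref{prop:basic}(2).
\end{proof}

\section{The Upper Bound}\label{app:upper}

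\begin{proposition}\label{prop:upper}
Satisfiability for $\mathbf{CoGAL}^+$ is $\Sigma^1_2$.
\end{proposition}

\begin{proof}
A \emph{table} for a model $M$ consists of a family $\mathcal{U}$ of subsets of $W$ with $W\in\mathcal{U}$, a function $E$ that gives each $U\in\mathcal{U}$ and each formula $\varphi$ a set $E(U,\varphi)\in\mathcal{U}$ with $E(U,\varphi)\subseteq U$, and an ordinal-valued function $g(U,\varphi,w)$. We read $E(U,\varphi)$ as the extension of $\varphi$ in the submodel on $U$, and compute updates, moves and outcomes by means of $E$. The function $E$ must obey the semantic clauses for all constructs other than $\ca{G}^+$. For $\xi=\ca{G}^+\varphi$ and $w\in U$, it must satisfy two conditions.
\begin{enumerate}
\item If $w\in E(U,\ca{G}\varphi)$, or $G$ has a move such that $w\in E(U',\xi)$ for all its outcomes $U'$, then $w\in E(U,\xi)$.
\item If $w\in E(U,\xi)$, then either $w\in E(U,\ca{G}\varphi)$, or $G$ has a move such that $w\in E(U',\xi)$ and $g(U',\xi,w)<g(U,\xi,w)$ for all its outcomes $U'$.
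\end{enumerate}
The true extensions and lengths form a table with $\mathcal{U}=\mathcal{P}(W)$. Conversely, in every table $E$ gives the true extensions. This is shown by induction, first for epistemic formulas and then in general. In the case of $\xi$, one inclusion follows from condition 1 by induction on the length, and the other from condition 2 by induction on $g$.

So $\varphi$ is satisfiable iff there are a model and a table with $E(W,\varphi)\neq\emptyset$. Being a table is expressed by bounded set quantifiers, given the set of formulas. Satisfiability is therefore $\Sigma_1$ in the language of set theory. By L\'evy's absoluteness theorem, a $\Sigma_1$ statement about a natural number is true iff it is true in the hereditarily countable sets, and such a condition is $\Sigma^1_2$ \cite[Lemma 25.25]{jech}.
\end{proof}

\end{document}
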